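# An $n^{1/4+\varepsilon}$-Approximation of the Best Protection Level in Robust Empty Repositioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage repositioning model of Erera, Morales and Savelsbergh, a plan on an $n$-node time-space network must be recoverable from every deviation allowed by an uncertainty budget $k$. The *protection level* of a plan is the largest multiple of the uncertainty set from which it can recover. Let $\kappa=\min\{1/2,\log_n k\}$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that respects a given cost limit and certifies a protection level within a factor $n^{\kappa(1-\kappa)+\varepsilon}\le n^{1/4+\varepsilon}$ of the best. The depots, horizon, reactive lanes and interval widths are arbitrary. The plan may be fractional, and it can be made integral using one spare container per depot. Assuming the Hypergraph Dense versus Random conjecture, the exponent is optimal for estimating the best level, for each fixed $\kappa\in(0,1/2]$. Affine recovery rules can lose a factor $n^{1/2-\varepsilon}$. The algorithm rests on an approximate separation theorem for budgeted cut conditions in arbitrary directed networks.

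## 1 Introduction

A container operator who lets depots share safety stock needs fewer containers, but finds it much harder to tell whether a plan is safe. Any group of depots may run short together, and the stock able to reach that group may be insufficient.

Erera et al. (2009) formalize this problem on a time-space network. Each net supply lies in an interval about its forecast, and a budget $k$ limits the total scaled deviation. A plan is robust if it can be repaired once the deviations are known. Without sharing, they obtain a minimum cost flow problem. With sharing, they obtain one inequality for each inbound-closed set of nodes. The number of such sets can be exponential, so they confine sharing to small regions and suggest generating inequalities on demand.

Finding a violated inequality of this kind is NP-hard (Atamtürk and Zhang, 2007). We therefore ask how much protection an efficient method can secure when pools are unrestricted. Two simple methods lose factors of about $k$ and $n/k$: testing nodes one at a time, and testing a fixed partition into groups of $k$. Together they lose about $\sqrt n$. To our knowledge, no smaller exponent was known for general recovery networks.

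The contributions are as follows, with $\kappa=\min\{1/2,\log_nk\}$ and $\varepsilon>0$ fixed:

- Budgeted cut conditions in any directed network can be separated within a factor $n^{\kappa(1-\kappa)+\varepsilon}$ in deterministic polynomial time (Theorem 1).

- Under a cost limit, a possibly fractional repositioning plan can be found whose protection level is within this factor of the best. An integer plan achieves the same guarantee with one spare container per depot (Theorem 2).

- Under the Hypergraph Dense versus Random conjecture, no polynomial-time algorithm estimates the best level with a smaller exponent, even for three periods and designated providers and recipients (Theorem 3).

- Unconditionally, affine recovery rules can lose a factor $n^{1/2-\varepsilon}$ (Proposition 4).

Section 2 reviews earlier work. Section 3 proves the separation theorem, and Section 4 applies it to repositioning. Section 5 discusses the scope of the results.

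## 2 Related Literature

The uncertainty budget comes from Bertsimas and Sim (2003). Erera et al. (2009) and Atamtürk and Zhang (2007) derive cut conditions for two-stage robust flows. Shu and Song (2014) study the complexity of a related container deployment model, and Bakir et al. (2022) develop a rolling-horizon implementation. El Housni and Goyal (2021) prove a logarithmic guarantee for affine policies under a budget when the recourse matrix is nonnegative. They also show that this guarantee fails for network matrices.

For undirected networks, the tree decompositions of Räcke (2008) give logarithmic approximations for cut problems. Recovery networks are directed, and there the general tools for submodular functions give square-root bounds (Goemans et al., 2009; Svitkina and Fleischer, 2011).

The closest result is the $n^{1/4+\varepsilon}$-approximation of Chlamtáč et al. (2017) for Minimum $k$-Union. In our terms, it treats equal deviations in a bipartite network, where each recovery path uses a single capacitated arc. It builds on the log-density method of Bhaskara et al. (2010). We borrow from these papers the alternation between guessing an element of the unknown cut and expanding a candidate set. Our lower bound adapts the reduction of Chlamtáč et al. and uses their conjecture.

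In a general network, a recovery path uses many capacitated arcs, and any of them could belong to the unknown cut. Section 3.2 deals with this by grouping nodes. The grouping is related to confluent flows (Chen et al., 2007) and to the reduction of gammoids to partition matroids by Bérczi et al. (2021). Those results give each element one path, whereas a shortage here may have to be spread over many thin paths.

## 3 Approximate Separation for Directed Networks with Budgeted Uncertainty

Take a directed network with $n$ nodes, a sink $t$, no parallel arcs, and nonnegative rational or infinite capacities. Each node $v\ne t$ has a rational deviation $\hat b(v)\ge0$. For a node set $U$ not containing $t$, let $u(U)$ be the capacity of the arcs leaving $U$. For an integer $k\ge1$, the *vulnerability* $\vartheta(U,k)$ is the sum of the $\min\{k,|U|\}$ largest deviations in $U$. Call $U$ *violated* if $u(U)<\vartheta(U,k)$.

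Fix $\varepsilon\in(0,1)$. We assume that $n$ is large in terms of $\varepsilon$, since smaller networks can be handled by enumeration. Suppose that an unknown set $U$ satisfies
$$u(U)<n^{-\kappa(1-\kappa)-2\varepsilon}\,\vartheta(U,k).\tag{1}$$
We show how to find some violated set.

### 3.1 Batches and Tests

Sort the deviations in $U$ as $\hat b_1\ge \hat b_2\ge\cdots$. Comparison with the harmonic series gives an $s\le k$ with $s\hat b_s\ge\vartheta(U,k)/(1+\ln n)$. Put $\beta=\hat b_s$. The algorithm tries every pair $(s,\beta)$, so we may treat these values as known.

The *terminals* are the nodes of $T=\{v:\hat b(v)\ge\beta\}$. Fix a set $S$ of $s$ terminals in $U$. A *batch* is a set of at most $s$ terminals. The terminals can be partitioned into at most $D=\lceil n/s\rceil$ batches.

To *test* a batch $B$, attempt to send $\beta$ units from each of its members to $t$ simultaneously. If the test fails, a minimum cut gives a set $U'$ with
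$$u(U')<\beta|U'\cap B|\le\vartheta(U',k),$$
and we are done. **We therefore assume that every test made by the algorithm passes, and derive a contradiction.** The algorithm tests all singletons, so $u(U)\ge\beta$.

Let $R_0=n^2$, and replace each arc $e$ by $\lceil R_0\min\{u(e)/\beta,s\}\rceil$ parallel unit arcs. By flow integrality, a passing batch has arc-disjoint paths to $t$, with $R_0$ paths starting at each member. We compute such a *routing* for every tested batch.

Put $C=2u(U)/\beta\ge2$. At most $CR_0$ unit arcs leave $U$, so a passing batch contains at most $C$ members of $S$. With $\sigma=\min\{1/2,\log_ns\}\le\kappa$, inequality (1) gives
$$g:=s/C\ \ge\ n^{\sigma(1-\sigma)+\varepsilon}.\tag{2}$$

The basic operation is *selection*. Given disjoint sets of terminals, called items, pack them into batches without splitting any item. Route the batches, choose a unit arc, and retain the items that have a path through it.

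**Lemma 1** *Selection retains at most one item from each batch. Suppose the items cover $X\subseteq S$, and each item meeting $X$ contains at least $\pi$ members of $X$. Then, for some choice of arc, the retained items contain at least $\pi|X|/C$ members of $X$.*

**Proof:** The paths of a batch are arc-disjoint, which gives the first claim. It also shows that each item meeting $X$ uses at least $\pi R_0$ distinct arcs leaving $U$. Average over the at most $CR_0$ such arcs. □

### 3.2 Grouping the Terminals

We next construct small disjoint classes of terminals such that about $C$ classes contain a substantial part of $S$. Throughout this subsection, fix a partition of $T$ into at most $D$ routed batches.

**Definition 1 (Grouping)** *A grouping $(\mathcal K,\mathcal H,L)$ consists of an integer $L\ge1$ and two families of terminal sets:*

- *The members of $\mathcal K$, called classes, are disjoint. Each has at most $4D$ terminals and at most $L$ from any batch.*
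- *Each member of $\mathcal H$ has at most $4D/L$ terminals and at most one from any batch.*

*The grouping captures $X\subseteq S$ with loss $A$ if some $X'\subseteq X$ has the following properties: $|X'|\ge|X|/A$; at most $AC$ classes cover $X'$; and for every $Y\subseteq X'$, some $H\in\mathcal H$ has $|H\cap Y|\ge|Y|/(AC)$.*

The construction repeatedly modifies the routings while maintaining the following structure.

**Definition 2 (Path System)** *A path system is a family of nonempty simple paths in a directed multigraph. Each path is assigned to a terminal, and paths from the same batch are arc-disjoint. The system has width $R$ if no terminal has more than $R$ paths. Its load is the largest number of paths on an arc.*

*A path escapes from a node set $V$ if it starts in $V$ and uses an arc leaving $V$. The pair $(V,X)$ is $A$-tight if*

1. *at most $ACR$ arcs leave $V$;*
2. *at most $DCR$ paths meet $V$; and*
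3. *at least $|X|R/A$ escaping paths are assigned to members of $X$.*

The routings form the *initial system*, which has width $R_0$ and load at most $D$. Each of its paths that meets $U$ must leave $U$. Hence $(U,X)$ is $1$-tight for every $X\subseteq S$.

We use two tools. The first is a procedure called *scanning*. Its input is an integer $f\ge1$ and $M$ paths. Each path has an *owner* and carries $a$ tokens with distinct names. Tokens on different paths may share a name.

Scanning runs in rounds. Only unsettled paths and their tokens participate, and each round starts afresh. The paths are processed one at a time, and a path visits its arcs in order. At each arc, it takes tokens one by one for as long as a token is available that

- lies on a participating path through that arc,
- has been taken fewer than $4f$ times in this round, and
- has a name that the scanning path's owner has not taken in this round.

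Taking a token does not remove it. A token satisfying the second condition is *live*. A path *stops* as soon as it has taken $af$ tokens. It *passes* all arcs visited before the one at which it stops, or all its arcs if it never stops.

At the end of the round, a path is *settled* if at least half of its own tokens are live. Those tokens are *kept*. When we later refer to what a path takes or passes, we mean in the round in which it is settled.

**Lemma 2** *Scanning ends within $1+\log_2M$ rounds. If a path passes an arc $e$, then in that round its owner takes the name of every kept token on a path through $e$ that is settled in the same round.*

**Proof:** In a round with $M'$ paths, tokens are taken at most $afM'$ times. Hence at most $aM'/4$ tokens cease to be live, and fewer than $M'/2$ paths remain unsettled. A kept token is live throughout its round, so a path cannot pass $e$ while that token's name is new to its owner. □

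The second tool makes overlapping sets disjoint.

**Lemma 3** *Let $\mathcal Z$ be an indexed family of terminal sets, with each terminal in at most $\rho$ of them, where $\rho\ge1$. In time polynomial in $n$, $|\mathcal Z|$ and $\rho$, one can list families of disjoint sets, each set contained in a member of $\mathcal Z$, with the following property. Suppose that at most $AC\rho$ members $Z$ satisfy $\sum_Z|Z\cap X|\ge\rho|X|/A$. Then, in some listed family, at most $8A^2C$ sets cover at least $|X|/(16A)$ members of $X$.*

**Proof:** Sample the sets pairwise independently with a probability $p\in[1/(4\rho),1/(2\rho)]$. Affine functions over a prime field provide a sample space of polynomial size, which we enumerate. Delete every terminal that lies in two sampled sets.

Let $N_1$ count the sampled sets among those in the hypothesis, and let $N_2$ count the members of $X$ remaining in them. Then $\mathbb E N_1\le AC/2$, and
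$$\mathbb E N_2\ge(\rho|X|/A)\,p(1-\rho p)\ge|X|/(8A).$$
Some outcome therefore has $N_2-|X|N_1/(8A^2C)\ge|X|/(16A)$. Since $N_2\le|X|$, both bounds follow. □

**Proposition 1** *For every fixed $\eta\in(0,1)$ and all sufficiently large $n$, one can list groupings in polynomial time, using only the routings, such that every nonempty $X\subseteq S$ is captured with loss $n^\eta$ by one of them.*

**Proof:** Put $\tau=\eta/17$, $h=n^\tau$ and $f=\lceil n^{\tau^2}\rceil$. We describe a recursion that starts from the initial system. Each call lists some groupings and creates child systems of smaller load.

The depth will be bounded by a constant, and the number of paths is at most squared at each level. All systems therefore have polynomial size, and every scan has at most $\Lambda=O(\log n)$ rounds. We write $\lesssim$ for inequality up to a factor $(\log n)^c$, where $c$ depends only on $\eta$.

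Consider a system with $M$ paths, width $R$ and load $\Theta$. For the analysis, suppose that $(V,X)$ is $A$-tight in it. The construction does not use $V$, $X$ or $C$.

*Step 1: Backward scanning.* We define an initial part $P_j$ of each path $P$ for successive *ranks* $j$. The part $P_j$ carries $f^j$ tokens. At rank $0$, let $P_0=P$, with one token named $P$.

At rank $j$, scan the parts $P_j$ in the backward direction with parameter $f$, letting each part be its own owner. The arcs that $P_j$ passes form the *rank-$j$ stretch* of $P$. If $P_j$ stops, its remaining arcs, including the stopping arc, form $P_{j+1}$. This part receives a copy of each of the $f^{j+1}$ tokens taken. We call each copy a descendant of the token copied, and of that token's ancestors.

The tokens on a part have distinct names, so $f^j\le M$ and there are $O(1)$ ranks. The stretches of a path partition its arcs. A token of rank $i$ has at most $(4f\Lambda)^{j-i}$ descendants of rank $j$.

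*Step 2: One copy of the graph for each name.* Do the following for each rank $j$, writing $a=f^j$. Make a separate copy of the graph for every name $y$. For each nonempty rank-$j$ stretch and each kept token of the corresponding part, place the stretch in the copy indexed by the token's name. The stretch keeps its terminal. Delete unused arcs.

This gives a path system $\mathcal P_j$ of width $R'=aR$. Let $V'$ be the union of the copies of $V$. Call the name $y$ *inner* if the path $y$ ends in $V$. We need three facts.

**(a)** *There are at most $DCR$ inner names, and each copy contains $\lesssim a$ paths.*

These bounds follow from tightness and from the bound on descendants.

**(b)** *For some $j$, the pair $(V',X)$ is $A'$-tight in $\mathcal P_j$, where $A\le A'\lesssim fA$.*

A part that passes an arc has taken fewer than $af$ names at that point, and these include every name described in Lemma 2. Each arc therefore survives in at most $\Lambda af$ copies, which gives the first condition of tightness. The second holds because each path yields at most $a$ paths of $\mathcal P_j$.

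For the third, consider an escaping path. The stretch containing its first arc out of $V$ also escapes, and that stretch is copied at least $a/2$ times. Choose the rank that accounts for the most escaping paths of $X$.

**(c)** *The number of paths of $\mathcal P_j$ that meet $V'$ and lie in copies with non-inner names is $\lesssim\Theta ACR'$.*

We claim that, if $P_j$ meets $V$ and carries a token with a non-inner name, then that token or an ancestor belongs to a path with an arc leaving $V$. Suppose that $P$ itself has no such arc. Then all nodes of $P$, from the last node of $P_j$ onward, lie in $V$. For $j=0$, this makes the name inner, a contradiction. For $j\ge1$, the token was taken at an arc whose head is one of those nodes. The rank-$(j-1)$ part that supplied it therefore meets $V$, and induction proves the claim.

At most $\Theta ACR$ paths have an arc leaving $V$. The tokens of each such path, over all ranks up to $j$, account for $\lesssim a$ tokens of rank $j$. This proves (c).

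*Step 3: Forward scanning.* Put $\theta=\lceil\Theta/h\rceil$. Give each path of $\mathcal P_j$ one new token with a unique name. Scan in the forward direction with parameter $\theta$, letting the owner of a path be its batch. Call the arcs passed by a path its *prefix*. The nonempty prefixes form a child system of width $R'$.

Suppose the prefix of $Q$ contains $e$. The paths that are settled in the same round and pass $e$ belong to distinct batches. By Lemma 2, each of these batches takes the token of $Q$. There are therefore fewer than $4\theta$ such paths, and the child has load at most $4\theta\Lambda$.

If $\theta>1$, this load is at most $\Theta/\sqrt h$ for large $n$. If $\theta=1$, the child is empty: no other path in the batch of $Q$ shares an arc with $Q$, so a settled path finds its own token available at its first arc and stops there. The recursion thus has at most $2/\tau+1$ levels.

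*Step 4: Producing a grouping.* Take the rank in (b), and replace $A'$ by $3A'$. At least $|X|R'/A'$ escaping paths of $X$ fall into one of the following cases. The algorithm performs the constructions of all three.

*Case 1: the first arc leaving $V'$ lies in the prefix.* Then $(V',X)$ is $A'$-tight in the child, and we continue there. This cannot occur at the last level.

*Case 2: that arc lies outside the prefix, and the name of the copy is not inner.* For each path $Q$ and each round, form the set of terminals having a path that is settled in that round and takes the token of $Q$. Such a set has at most one terminal from each batch. Each terminal lies in at most $\rho=\theta R'$ sets.

Every path in this case takes $\theta$ tokens, all at arcs with tails in $V'$. The paths carrying those tokens are counted in (c). Moreover, a batch takes each token at most once per round. Hence $\lesssim hAC\rho$ of the sets cover $X$ with total multiplicity at least $\rho|X|/A'$.

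Apply Lemma 3 to obtain the candidates for $\mathcal K$, and put $L=1$. Let $\mathcal H$ contain, for each arc of the initial system, the set of terminals using that arc. Lemma 1 gives the required property of $\mathcal H$. One of these groupings captures $X$ with loss $\lesssim(hA')^2$.

*Case 3: that arc lies outside the prefix, and the name of the copy is inner.* For powers of two $r\le R'$, $d\le s$ and $q\le D$, define a set $K_y$ for each name $y$ as follows:

- Take the terminals whose number of paths in copy $y$ lies in $[r,2r)$.
- Keep those whose batch contributes a number of these terminals in $[d,2d)$.
- If the number of batches represented lies in $[q,2q)$, let $K_y$ be the resulting set. Otherwise let $K_y$ be empty.

A terminal with a path in copy $y$ belongs to $K_y$ for exactly one triple $(r,d,q)$. Hence, for some triple and some $F$ with $1\le F\lesssim A'$, at least $|X|R'/F$ paths in this case have their terminal in the set $K_y$ of their copy. Call these paths *marked*. Let $X_1$ consist of the members of $X$ with at least $R'/(2F)$ marked paths. Then $|X_1|\ge|X|/(2F)$.

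Each terminal belongs to at most $\rho=R'/r$ sets $K_y$. Call $y$ *good* if it is inner and at least $r/(4F)$ arcs leave $V'$ in copy $y$. There are at most $4FA'C\rho$ good names, and (a) gives
$$\sum_{y\text{ good}}|K_y|\lesssim DCR\,a/r=DC\rho.\tag{3}$$

The marked paths of a terminal use distinct arcs leaving $V'$. At most $\rho r/(4F)=R'/(4F)$ of them therefore lie in copies that are not good. Fewer than $2r$ lie in any one copy, so each member of $X_1$ belongs to at least $\rho/(8F)$ sets $K_y$ with $y$ good.

Put $L=\lceil D/q\rceil$, so that $qL\le2D$. Split each nonempty $K_y$ into $\lceil2d/L\rceil\le1+2|K_y|/D$ pieces, each with at most $L$ terminals from any batch. A piece has at most $2qL\le4D$ terminals. By (3), the good names yield $\lesssim FA'C\rho$ pieces. Apply Lemma 3 to all the pieces, with $X_1$ in place of $X$, to obtain the candidates for $\mathcal K$.

Let $\mathcal H$ contain, for each arc of each copy $y$, the set of terminals in $K_y$ that use it. Such a set has at most one terminal per batch, and hence at most $2q\le4D/L$ terminals. Each member of $X_1$ appears in at least $R'/(2F)$ of the at most $A'CR'$ sets belonging to arcs that leave $V'$. By averaging, every $Y\subseteq X_1$ meets some $H\in\mathcal H$ in at least $|Y|/(2FA'C)$ terminals. One of these groupings captures $X$ with loss $\lesssim(A')^4$.

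Finally, at every level $A'\lesssim f^{2/\tau+1}\lesssim n^{3\tau}$. The loss is therefore $\lesssim(hA')^4\lesssim n^{16\tau}$, which is at most $n^\eta$ for large $n$. □

### 3.3 Finding a Batch That Fails

Put $\eta=\varepsilon/8$. Each procedure below makes a bounded number of choices, and each choice is a listed grouping, a member of $\mathcal H$ or a unit arc. The algorithm enumerates all sequences of choices. The proofs follow one favorable sequence.

For small batches we use two groupings whose classes have small intersections. A candidate set is thinned until it meets each class of one grouping at most once, and is then expanded along those classes. The two groupings take turns.

**Proposition 2** *If $s\le\sqrt n$, a polynomial number of tests produces a failure.*

**Proof:** Here $s=n^\sigma$ and $s\le D\le2n/s$. By (2),
$$s\ge n^\varepsilon,\qquad C\le s^\sigma,\qquad g\ge(n/s)^\sigma n^\varepsilon.$$

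Apply Proposition 1 to any partition into at most $D$ batches. Choose a grouping, with classes $\mathcal K_1$, that captures $S$ through a subset $S'$. Order $T$ so that each class of $\mathcal K_1$ is consecutive, and cut this order into batches of $s$ terminals, the last possibly smaller. Apply Proposition 1 to these new batches. Choose a grouping $(\mathcal K_2,\mathcal H,L)$ that captures $S'$ through a subset $S''$.

A class of $\mathcal K_1$ meets at most $4D/s+2\le6D/s$ new batches. Thus, for $K_i\in\mathcal K_i$ and $H\in\mathcal H$,
$$|K_1\cap K_2|\le6DL/s,\qquad|K_1\cap H|\le6D/s.\tag{4}$$
Remove from all these sets the terminals not covered by both $\mathcal K_1$ and $\mathcal K_2$. No member of $S''$ is removed.

Let $\pi=n^{-3\eta}g/4$. Starting from $S''$, repeatedly delete all remaining members of any class that has fewer than $\pi$ of them. At most $2n^\eta C$ classes meet $S''$, so the surviving set $S^*$ has at least $n^{-2\eta}s/2$ members. Every class meeting $S^*$ contains at least $\pi$ of its members, and some $H\in\mathcal H$ does too. For any constant $c$ and large $n$,
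$$\pi\ge(cD)^\sigma n^{\varepsilon/2}.\tag{5}$$

At stage $j$, call the classes of $\mathcal K_1$ *current* if $j$ is odd, and those of $\mathcal K_2$ current otherwise. We construct sets $E_j$ and numbers $Z_j\in[1,n^2]$ such that
$$|E_j|\le Z_j/L,\qquad|E_j\cap K|\le Z_j/s\ \text{ for each current class }K,\qquad|E_j\cap S^*|\ge Z_j^\sigma n^{j\varepsilon/2}.\tag{6}$$
By (4) and (5), we may start with $E_1=H$ and $Z_1=6D$.

To *thin* a set $E$, cut its intersection with each current class into as few batches as possible. Merge batches for as long as two have total size at most $s$. At most $\max\{1,2|E|/s\}$ batches remain. Then perform selection with single terminals as items. By Lemma 1, an intersection of size at most $s^i$, with $i\ge1$, shrinks to size at most $s^{i-1}$. A suitable arc retains at least a $1/C$ fraction of $E\cap S^*$.

Define $m$ by $s^m\le Z_j<s^{m+1}$, so that $m\le2/\varepsilon$. Thin $E_j$ successively $m$ times, obtaining a set $B$. This set meets each current class at most once, and
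$$|B\cap S^*|\ge(Z_j/s^m)^\sigma n^{j\varepsilon/2}>1.$$
Also, $|B|\le\max\{1,(2/s)^m|E_j|\}$. Since $|B|>1$, we conclude that $|B|\le2^mZ_j/(Ls^m)$.

Let $E_{j+1}$ be the union of the current classes that meet $B$, and put
$$Z_{j+1}=6\cdot2^mDZ_j/s^m\le12\cdot2^mn\le n^2.$$
We have $|E_{j+1}|\le4D|B|\le Z_{j+1}/L$. By (4), each class of the other family meets $E_{j+1}$ in at most $6DL|B|/s\le Z_{j+1}/s$ terminals. The members of $B\cap S^*$ lie in distinct current classes, so $|E_{j+1}\cap S^*|\ge\pi|B\cap S^*|$. Together with (5), this proves (6) for $j+1$.

Once $j>2/\varepsilon$, (6) gives $|E_j\cap S^*|>n$, a contradiction. □

For large batches, several whole classes fit into one batch, and we select among classes.

**Proposition 3** *If $s>\sqrt n$, a polynomial number of tests produces a failure.*

**Proof:** Write $s=n^{1/2+\xi}$. By (2), $g\ge n^{1/4+\varepsilon}$ and $g/C=g^2/s\ge n^{2\varepsilon-\xi}$.

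Suppose first that $\xi\le\varepsilon$. Perform one selection on $T$, using at most $D$ batches and single terminals as items. A suitable arc retains at most $D\le s$ terminals, of which at least $g>C$ belong to $S$. This batch fails its test.

Now let $\xi>\varepsilon$. Choose a grouping that captures $S$ through $S'$, and put $\pi=n^{-2\eta}g/2$. Delete the members of $S'$ whose class contains fewer than $\pi$ of them. The remaining set $S^*$ has at least $n^{-\eta}s/2$ members.

Merge classes for as long as two have total size at most $4D$. This gives at most $s$ items. Each item meeting $S^*$ contains at least $\pi$ of its members, and a batch can hold $K=\lfloor s/(4D)\rfloor\ge n^{2\xi}/16$ items.

Perform $j=\lfloor1/(4\xi)\rfloor\le1/(4\varepsilon)$ selections, packing $K$ items per batch each time. Since $\pi/C\ge n^{-\xi}$, suitable arcs retain at least
$$\tfrac12n^{-\eta-j\xi}s\ \ge\ \tfrac12C\,n^{1/4-j\xi+\varepsilon-\eta}$$
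members of $S^*$. The retained items fit into
$$\lceil s/K^{j+1}\rceil\le1+16^{j+1}n^{1/2-\xi-2j\xi}=O(n^{1/4-j\xi})$$
batches, where the last step uses $j\xi\le1/4\le(j+1)\xi$. Test all of these batches. For large $n$, one contains more than $C$ members of $S$ and fails. □

**Theorem 1** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that either returns a violated set or correctly reports that*
$$u(U)\ge n^{-\kappa(1-\kappa)-\varepsilon}\,\vartheta(U,k)\qquad\text{for all }U\not\ni t.$$

**Proof:** Run the procedures above for every pair $(s,\beta)$, with $\varepsilon/2$ in place of $\varepsilon$. Any failed test yields a violated set. If the reported inequality were false for some $U$, Proposition 2 or 3 would force a failure. □

## 4 Robust Empty Repositioning

### 4.1 The Maximum Protection Problem

Following Erera et al. (2009), the time-space network has a node for each depot and period, together with a sink. Let $n$ be the total number of nodes. Inventory arcs join consecutive periods at a depot and join the last period to the sink. Repositioning arcs join different depots forward in time. A *plan* is a nonnegative flow $x$ for the integer nominal net supplies, and its cost is $c^Tx$.

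Any subset of the repositioning arcs may be designated *reactive*. A recovery may change inventory flows, provided that they remain nonnegative, and may increase reactive flows. All other flows stay fixed. This covers the problems TRP1, TRP2 and TRP3 of Erera et al., as well as their regional variants.

**Definition 3 (Protection Level)** *The protection level $\lambda(x)$ is the largest $\lambda$ such that $x$ has a recovery for every perturbation*
$$\delta(v)=\lambda\hat b(v)z(v),\qquad|z(v)|\le1,\qquad\sum_v|z(v)|\le k,$$
*with the sink absorbing the imbalance.*

We assume that $\hat b\ne0$. For integer $x$ and $\hat b$, the condition $\lambda(x)\ge1$ is robustness in the sense of Erera et al. Given a cost limit $c_0$ that some plan meets, define
$$\lambda^*=\max\{\lambda(x):x\text{ is a plan},\ c^Tx\le c_0\}.$$

A set $U$ of depot nodes is *inbound-closed* if no inventory or reactive arc enters it. Let $x(U)$ be the flow on the inventory arcs leaving $U$. By the feasible-flow theorem of Gale (1957), a recovery exists exactly when $x(U)+\sum_{v\in U}\delta(v)\ge0$ for every inbound-closed $U$. Taking the worst perturbation gives the condition of Erera et al.:
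$$\lambda(x)\ge\lambda\iff x(U)\ge\lambda\,\vartheta(U,k)\ \text{ for every inbound-closed }U.\tag{7}$$

**Theorem 2** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns a possibly fractional plan $x$ and a number $\bar\lambda$ such that*
$$c^Tx\le c_0,\qquad\lambda(x)\ge\bar\lambda\ge n^{-\kappa(1-\kappa)-\varepsilon}\lambda^*.$$
*It also returns an integer plan of cost at most $c_0$ whose protection level is at least $\bar\lambda$ when one spare container is held at each depot throughout the horizon. The spares are not charged to the cost limit.*

**Proof:** Given $x$, form a network with capacity $x(e)$ on each inventory arc $e$. Add the reverse of every inventory and reactive arc, with infinite capacity. A set of depot nodes has finite outgoing capacity exactly when it is inbound-closed, and that capacity is $x(U)$. Theorem 1, with deviations $\lambda\hat b$ and accuracy $\varepsilon/2$, therefore applies to (7).

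For a fixed $\lambda$, run the ellipsoid method (Grötschel et al., 1988) on the polytope of plans satisfying (7) and the cost limit. At each query, check the explicit constraints and then call Theorem 1. Stop at the first report of approximate feasibility. Every inequality returned before that point is valid, so a report must occur if the polytope is nonempty. The plan then has protection level at least $\lambda n^{-\kappa(1-\kappa)-\varepsilon/2}$.

The number $\lambda^*$ is the value of a linear program whose inequalities each have polynomial encoding length. If it is positive, it lies between $2^{-p}$ and $2^p$ for a polynomially bounded $p$. Try all powers of two in this range and keep the best report. The extra factor of two is at most $n^{\varepsilon/2}$ for large $n$, and smaller instances can be solved exactly. If no report occurs, then $\lambda^*=0$, and any plan within the cost limit will do.

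Finally, flow integrality gives an integer plan between $\lfloor x\rfloor$ and $\lceil x\rceil$ whose cost is at most $c^Tx$. With the spares added, every inventory arc carries at least as much as it does in $x$. Condition (7) completes the proof. □

The same argument gives an ordinary cost approximation for capacity design.

**Corollary 1** *Consider a directed network with one source, nonnegative nominal demands, budgeted demand increases and positive unit costs for continuous arc capacity. For every fixed $\varepsilon>0$, the cheapest capacities that can serve every realization can be approximated within $n^{\kappa(1-\kappa)+\varepsilon}$ in polynomial time.*

**Proof:** Reverse the arcs. Use the ellipsoid argument above to approximately maximize protection against the increases alone, over capacities of cost at most one. Scale the result by the reciprocal of its certified level. Add the cheapest capacities for the nominal demands. The sum serves every realization, and each of the two subproblems is a relaxation of the original. Decreasing $\varepsilon$ absorbs the additive one in the ratio. □

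### 4.2 Limits of Approximation

We use the *Hypergraph Dense versus Random conjecture* (Chlamtáč et al., 2017, Conjecture 1.5). Fix constants $r$ and $0<\nu<\mu<r-1$, and let $K^{1+\nu}\le N^{(1+\mu)/2}$. The conjecture states that no polynomial-time algorithm distinguishes, with high probability, between two kinds of $r$-uniform hypergraph on $N$ vertices:

- *Random:* each hyperedge is present independently with probability $N^{\mu-r+1}$.
- *Dense:* the hypergraph is adversarial, and its densest $K$-vertex subhypergraph has average degree $K^\nu$.

**Theorem 3** *Assume this conjecture, and fix $\kappa\in(0,1/2]$ and $\varepsilon>0$. No polynomial-time algorithm estimates $\lambda^*$ within a factor $n^{\kappa(1-\kappa)-\varepsilon}$ on all instances with $k\le n^\kappa$. This holds even with three periods and with every reactive arc leading from a provider depot to a recipient depot.*

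**Proof:** Given a hypergraph with $N$ vertices and $m$ hyperedges, create a provider with one initial container for each vertex. Create a recipient with no containers for each hyperedge. Use periods $0,1,2$. Join each provider in period 1 to each incident recipient in period 2 by a reactive arc of cost one. Let inventory be free, and set $c_0=0$. Give each recipient deviation one in period 2, and set all other deviations to zero.

The only plan within the cost limit holds every container in place. By (7),
$$\lambda^*=\min\left\{\frac{|\bigcup_{E\in\mathcal E}E|}{|\mathcal E|}\ :\ \mathcal E\text{ a set of hyperedges},\ 1\le|\mathcal E|\le k\right\}.$$

Choose a small $\zeta>0$, and put
$$\mu=1/\kappa-1,\qquad\nu=\mu-\zeta,\qquad k=\lfloor N^{1-\zeta}\rfloor,\qquad K=\lfloor k^{1/(1+\nu)}\rfloor.$$
Take $r>1+(2+\mu)/\zeta$. Since $\mu\ge1$, the conjecture applies. An input whose number of hyperedges is far from the random expectation can be declared dense at once. We may thus assume that $n=3(N+m)+1=\Theta(N^{1/\kappa})$, and hence that $k\le n^\kappa$.

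In the dense case, $K$ vertices span $K^{1+\nu}/r\le k$ hyperedges. Therefore
$$\lambda^*\le rK^{-\nu}=n^{-\kappa(1-\kappa)+O(\zeta)}.$$

In the random case, $\lambda^*<1$ would require $i$ hyperedges inside a set of $i$ vertices, for some $i\le k$. The probability of this is at most
$$\sum_{i=1}^kN^i\binom{i^r}{i}N^{(\mu-r+1)i}\le\sum_{i\ge1}\left(eN^{1+\mu-\zeta(r-1)}\right)^i=o(1).$$
For sufficiently small $\zeta$, an estimate with the stated accuracy distinguishes the two cases. □

The random instances also give an unconditional comparison with the usual tractable restriction of the recovery actions.

**Proposition 4** *For every $\varepsilon>0$, there are arbitrarily large instances with $\lambda^*\ge1$ on which recovery flows that are affine in the perturbation achieve protection level at most $n^{-1/2+\varepsilon}$. This holds even if only shortages must be handled.*

**Proof:** Take a typical random instance above with $\kappa=1/2$. Then $m=\Theta(N^2)$ and $\lambda^*\ge1$. Suppose that an affine rule achieves level $\lambda>4N/m$.

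At zero perturbation, at most $N$ containers are shipped, so at least $m/2$ recipients receive at most $\lambda/2$. For each of them, its own full shortage raises the flow on one of its $r$ reactive arcs by at least $\lambda/(2r)$. Since $m/(2N)\ge k$ for large $N$, some $k$ of these arcs leave the same provider.

Give each of the corresponding $k$ recipients a full shortage independently with probability $1/2$. The flow on its arc is nonnegative without that shortage and, because the rule is affine, at least $\lambda/(2r)$ with it. The provider thus ships at least $k\lambda/(4r)$ in expectation, while it holds one container.

Consequently $\lambda\le\max\{4N/m,4r/k\}=O(n^{-(1-\zeta)/2})$. Take $\zeta<2\varepsilon$. □

### 4.3 Other Uncertainty Budgets

Section 3 uses the uncertainty set only through a polynomial list of triples $(T,s,\beta)$ with two properties. First, any $s$ members of $T$ may be short by $\beta$ simultaneously. Second, for each $U$ of positive vulnerability, some triple has $|T\cap U|\ge s$, with $s\beta$ within a logarithmic factor of that vulnerability. Theorems 1 and 2 therefore hold, with factor $n^{1/4+\varepsilon}$, for two further sets proposed by Erera et al.

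1. *A limit $k$ on total absolute deviation.* Choose $s$ with $s\hat b_s\ge\sum_{v\in U}\hat b(v)/(1+\ln n)$. Use $\beta=\min\{\hat b_s,k/s\}$ and $T=\{v:\hat b(v)\ge\beta\}$.

2. *Telescoping budgets.* Here at most $k_i$ nodes may deviate fully by period $i$, where the integers $k_i$ are nondecreasing. A worst-case set for $U$ contains $s'$ nodes of deviation at least $\beta$, with $s'\beta$ within a factor $1+\ln n$ of the vulnerability. The latest $s=\lceil s'/2\rceil$ of these nodes lie in periods with $k_i\ge s$. Let $T$ contain all nodes of deviation at least $\beta$ in those periods.

## 5 Interpreting the Results in Practice

The algorithm is a way of choosing stress tests. Each test is one maximum flow computation for an admissible shortage, and each failure yields a valid inequality of the form (7). The improvement over $\sqrt n$ comes from the tests that pass, whose recovery paths indicate which shortages should be tried together next. These tests can be used within any cutting plane method.

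The full guarantee is theoretical. The degree of the polynomial running time grows exponentially in $1/\varepsilon$, and we report no computational experiments. The guarantee concerns the two-stage model, in which recovery is chosen after all deviations are known.

Theorem 3 is conditional and concerns estimating the best protection level. It matches the algorithm for each budget range $k\le n^\kappa$ with $\kappa\le1/2$, and hence in the worst case over all budgets. We do not claim that the exponent $1/4$ is optimal for budgets much larger than $\sqrt n$. Subject to the conjecture, a better general guarantee requires additional structure in the instances, such as the small regional pools used by Erera et al.
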